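# Repeated Learning of Context Free Grammars: When It Stabilizes and How Long It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer's algorithm learns a context free grammar from unlabeled parse trees with the help of a finite set of contexts. Seginer proved that repeated learning with this algorithm stabilizes if all generations take their contexts from one finite set. We show that it is enough for infinitely many generations to use at most $k$ contexts, for some $k$. The contexts themselves may be arbitrary. As a condition on the number of contexts this is optimal, since stabilization can fail when that number tends to infinity, however slowly. We also determine how long stabilization can take. For binary trees, $k$ contexts and $k+5$ terminals, the worst-case number of changes of language lies at level $2^{\Theta(k)}$ of the fast growing hierarchy. In particular, it has no primitive recursive bound in $k$ and the size of the initial grammar. The lower bound holds for left-linear grammars and for a context set which never changes. Finally, we show that a different learner, which is told only the number $k$, stabilizes in one generation.

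## 1 Introduction

By Gold's theorem [7], context free grammars cannot be identified in the limit from positive examples, even if the examples are unlabeled parse trees. Sakakibara showed that learning from such trees becomes possible with queries [13] or for reversible grammars [14]. Fernau [5] extended the second result to a family of classes indexed by a distinguishing function. In the algorithm of Seginer [15] the parameter is a finite set $\mathcal C$ of contexts. On every context free language $L$ this algorithm converges to a language $L^{\mathcal C}\supseteq L$, and for a suitable $\mathcal C$ it converges to $L$ itself.

Since a learner does not know which $\mathcal C$ is suitable, Seginer studied *repeated learning*. Here the learner of generation $n$ chooses a context set $\mathcal C_n$ and passes the language it arrives at to the next generation. Theorem 3 of [15] states that if $\bigcup_n\mathcal C_n$ is finite then the language eventually stops changing. To apply this to learners who choose the most frequent contexts, it is assumed there that frequent contexts have bounded size, whatever the language. The theorem gives no bound on the number of changes.

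We strengthen this theorem in both respects. In section 3 we prove stabilization under the sole assumption that $|\mathcal C_n|$ does not tend to infinity, and we give an explicit bound on the number of changes when $|\mathcal C_n|\le k$. In section 4 we show that no weaker restriction on the growth of $|\mathcal C_n|$ suffices. Section 5, which contains the main construction, shows that the enormous bound of section 3 is of the right order. With one fixed context set, successive generations can be made to evaluate an Ackermann function, one step per generation. In section 6 we deduce that learners who choose the $k$ most frequent contexts stabilize for all sample distributions, and we describe a learner which needs no context set.

We know of no earlier improvement of Seginer's theorem. Grammars whose categories are sets of contexts were also studied by Clark, Eyraud and Habrard [3], for a single learner with membership queries. Kuriyama [10] recently studied learning with a finite monoid as the parameter, again for a single learner. Chains of Bayesian learners have been analyzed in [8] and [2], but there the change of language is caused by finite samples, whereas here every learner reaches its limit.

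Our upper bounds rest on Dickson's lemma [4]. Its quantitative analysis is due to McAloon [11] and to Figueira, Figueira, Schmitz and Schnoebelen [6], whose decomposition argument we use. It is also well known that lexicographic descent produces sequences of Ackermannian length (see [6]). What has to be shown here is that repeated learning can be forced to carry out such a descent.

## 2 The Learning Algorithm and Its Limit

We fix a finite terminal set $\Sigma$ and a bound $\Delta$ on the degree of nodes. (Such a bound is tacit in [15], where the proofs use that there are finitely many trees of each depth.) A *tree* is a terminal, of depth 0, or a *compound* tree $\langle T_1,\dots,T_l\rangle$ with $1\le l\le\Delta$, of depth $1+\max_i\mathrm{depth}(T_i)$. A *context* $c$ is a tree with exactly one leaf replaced by the symbol $*$, and $c(T)$ is the result of putting $T$ in its place. A *context set* is a finite set of contexts which contains $*$.

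A *language* is a set of compound trees. Two compound trees $S,T$ are *equivalent* for $L$ if $c(S)\in L\iff c(T)\in L$ for all contexts $c$. The *index* $\nu(L)$ is the number of equivalence classes. We call $L$ *context free* if it is the set of unlabeled parse trees of a context free grammar. This holds exactly when $\nu(L)$ is finite, and the classes can then serve as non-terminals.

We need only the limit of Seginer's algorithm, which has a short description. Given a language $L$ and a context set $\mathcal C$, let $C_L(T)=\{c\in\mathcal C: c(T)\in L\}$. Order $2^{\mathcal C}\cup\Sigma$ by inclusion on $2^{\mathcal C}$, a terminal being comparable only with itself. Put $\mathrm{ctx}(\sigma)=\sigma$ for $\sigma\in\Sigma$. For compound trees $S=\langle S_1,\dots,S_l\rangle$ and $T=\langle T_1,\dots,T_l\rangle$ of the same degree, write $S\sqsubseteq T$ if $\mathrm{depth}(S)\le\mathrm{depth}(T)$ and $\mathrm{ctx}(S_i)\le\mathrm{ctx}(T_i)$ for all $i$. By recursion on depth, define

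$$\mathrm{ctx}(T)=\bigcup_{S\sqsubseteq T}C_L(S),\qquad L^{\mathcal C}=\{T\text{ compound}: *\in\mathrm{ctx}(T)\}.\tag{1}$$

This is the function $\mathrm{ctx}^L$ of [15, section 3], with the definition of its rule set written out. Theorem 1 of [15] implies that, for context free $L$, the algorithm converges to a grammar for $L^{\mathcal C}$ on every sample of $L$ in which each tree of $L$ occurs infinitely often. We say that $L$ is *learnable with* $\mathcal C$ if $L^{\mathcal C}=L$.

Since $\sqsubseteq$ is transitive, $S\sqsubseteq T$ implies $\mathrm{ctx}(S)\subseteq\mathrm{ctx}(T)$. The following is Lemma 3 of [15]. We include the proof for completeness.

**Lemma 1.** *For every compound tree $T$, $C_L(T)\subseteq\mathrm{ctx}(T)\subseteq C_{L^{\mathcal C}}(T)$. In particular, $L\subseteq L^{\mathcal C}$.*

*Proof.* The first inclusion holds because $T\sqsubseteq T$. If $c\in\mathrm{ctx}(T)$, choose $S\sqsubseteq T$ with $c(S)\in L$. Induction on $c$ gives $c(S)\sqsubseteq c(T)$, so $*\in\mathrm{ctx}(c(T))$. $\square$

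Given context sets $\mathcal C_0,\mathcal C_1,\dots$, the *generations* of $L$ are $L^{(0)}=L$ and $L^{(n+1)}=(L^{(n)})^{\mathcal C_n}$. They form an increasing sequence. A *change* is an $n$ with $L^{(n+1)}\ne L^{(n)}$, and the sequence *stabilizes* if there are finitely many changes.

## 3 Stabilizing with a Bounded Number of Contexts

Grammars built from unrelated context sets can be compared once we forget what the contexts are and only number them. Fix $k$ and let $[k]=\{1,\dots,k\}$. A *pattern* is an expression $(c\,|\,x_1,\dots,x_l)$ with $c\in[k]$, $1\le l\le\Delta$ and $x_i\in2^{[k]}\cup\Sigma$. The number of patterns is

$$M=k\sum_{l=1}^{\Delta}(2^k+|\Sigma|)^l\ \ge\ 2k+1 .$$

A *table* $v$ assigns to each pattern an entry in $\mathbb N\cup\{\infty\}$, the depth from which the pattern may be used as a rule. We put $\mathrm{ctx}_v(\sigma)=\sigma$ and, for $T=\langle T_1,\dots,T_l\rangle$,

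$$\mathrm{ctx}_v(T)=\{c: v(c\,|\,x_1,\dots,x_l)\le\mathrm{depth}(T)\text{ for some }x_1,\dots,x_l\text{ with }x_i\le\mathrm{ctx}_v(T_i)\}.$$

The language $L(v)$ consists of the compound trees $T$ with $1\in\mathrm{ctx}_v(T)$. Tables are ordered entry by entry, and induction on depth shows that

$$v\le v'\ \Longrightarrow\ L(v')\subseteq L(v).\tag{2}$$

Dickson's lemma [4] states that every infinite sequence $v_0,v_1,\dots$ in a finite power of $\mathbb N$ has indices $i<j$ with $v_i\le v_j$. The same holds for tables, since we may first pass to a subsequence on which the positions of the infinite entries are fixed.

**Lemma 2.** *If $|\mathcal C|\le k$ then, for every language $L$, there is a table $v$ with $L^{\mathcal C}=L(v)$. If $L$ is context free, then the finite entries of $v$ can be taken to be at most $2^k\nu(L)+1$, and $\nu(L^{\mathcal C})\le2^{2k+1}\nu(L)$.*

*Proof.* Identify $\mathcal C$ with a subset of $[k]$ so that $*$ becomes 1. Let $v(c\,|\,x_1,\dots,x_l)$ be the least depth of a tree $S=\langle S_1,\dots,S_l\rangle$ with $c\in C_L(S)$ and $\mathrm{ctx}(S_i)\le x_i$ for all $i$, or $\infty$ if there is no such tree. By (1) and induction on depth, $\mathrm{ctx}_v=\mathrm{ctx}$.

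Suppose that $\nu=\nu(L)$ is finite. Let $U_d$ be the set of pairs $(E,x)$ such that $x\subseteq[k]$ and the equivalence class $E$ contains a tree $T$ of depth at most $d$ with $\mathrm{ctx}(T)\subseteq x$. These sets increase with $d$ and have at most $2^k\nu$ elements. Hence $U_d=U_{d+1}$ for some $d\le2^k\nu$.

We claim that every compound tree $T$ is equivalent to a tree $T'$ of depth at most $d$ with $\mathrm{ctx}(T')\subseteq\mathrm{ctx}(T)$. We use induction on depth and may assume that $\mathrm{depth}(T)>d$. Replace the compound children of $T$ by the trees given by the induction hypothesis. The result $T''$ is equivalent to $T$, has depth at most $d+1$ and satisfies $T''\sqsubseteq T$. So $\mathrm{ctx}(T'')\subseteq\mathrm{ctx}(T)$, and the equality $U_{d+1}=U_d$ provides $T'$.

Applying the claim to the children of $S$ in the definition of $v$ shows that every finite entry is at most $D=2^k\nu+1$. The pair $(\mathrm{ctx}_v(T),\min(\mathrm{depth}(T),D))$ is therefore determined by the corresponding pairs for the children of $T$, and it determines whether $T\in L(v)$. On compound trees it takes at most $2^kD\le2^{2k+1}\nu$ values. $\square$

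**Theorem 1.** *For every language $L$ and every sequence of context sets with $\liminf_n|\mathcal C_n|<\infty$, the generations of $L$ stabilize.*

*Proof.* Choose $k$ such that $|\mathcal C_n|\le k$ for infinitely many $n$. For these $n$, Lemma 2 shows that $L^{(n+1)}$ is the language of a table. If the generations did not stabilize, we would obtain tables with $L(v_0)\subsetneq L(v_1)\subsetneq\cdots$. Dickson's lemma gives $i<j$ with $v_i\le v_j$, contradicting (2). $\square$

To count the changes we use the fast growing hierarchy

$$F_0(x)=x+1,\qquad F_{j+1}(x)=F_j^{x+1}(x),$$

where the exponent denotes iteration. Thus $F_1(x)=2x+1$ and $F_2(x)\ge2^xx$. The value $F_j(x)$ exceeds $x$ and is non-decreasing in both $j$ and $x$. Each $F_j$ is primitive recursive, but no primitive recursive function bounds $j\mapsto F_j(j)$. The boxes in the next proof are the regions of [6].

**Theorem 2.** *If $L$ is context free and $|\mathcal C_n|\le k$ for all $n$, then there are at most $F_{M+4}(\nu(L)+M)$ changes. If the context set is the same in all generations, a language learnable with it is reached within this many generations.*

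*Proof.* Write $\nu=\nu(L)$ and let $L=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_\ell$ be the distinct generations. By Lemma 2, $K_{i+1}=L(v_i)$ for a table $v_i$ whose finite entries are at most $2^{M(i+1)}\nu$. By (2), there are no $i<j$ with $v_i\le v_j$. Put $x_i=F_2^{i+1}(\nu+M)$. Then $x_i\ge M2^{M(i+1)}\nu$.

A *box* of dimension $e$ is a set of tables obtained by fixing $M-e$ entries in $\mathbb N\cup\{\infty\}$ and letting the other $e$ range over $\mathbb N$. We construct lists $\mathcal B_0,\dots,\mathcal B_\ell$ of boxes such that $\mathcal B_i$ covers $v_i,\dots,v_{\ell-1}$. The list $\mathcal B_0$ has $2^M$ boxes, one for each choice of the infinite entries. Given $\mathcal B_i$, take a box in it which contains $v_i$, and let $e$ be its dimension. Every later table in this box is smaller than $v_i$ at one of the $e$ free entries. We can therefore form $\mathcal B_{i+1}$ by replacing this box with at most $x_i$ boxes of dimension $e-1$, or with none if $e=0$.

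If the dimensions in $\mathcal B_i$ are $e_1\ge\dots\ge e_p$, let

$$\Psi_i=F_{e_1+2}\circ\dots\circ F_{e_p+2}(x_i).$$

We show that $\Psi_{i+1}\le\Psi_i$. Write $\Psi_i=V(F_{e+2}(W(x_i)))$, where $W$ is the composition belonging to the boxes of dimension less than $e$. If $e=0$ then $W$ is the identity and $\Psi_{i+1}=V(x_{i+1})=\Psi_i$. Otherwise let $q$ be the number of factors of $W$ and let $y=W(x_i)\ge x_i+q$. Then

$$\Psi_{i+1}\le V\big(F_{e+1}^{x_i}(W(F_2(x_i)))\big)\le V\big(F_{e+1}^{x_i+q+1}(x_i)\big)\le V\big(F_{e+1}^{y+1}(y)\big)=\Psi_i .$$

Since $x_0\ge2^M$, we conclude that

$$\ell\le x_\ell\le\Psi_\ell\le\Psi_0\le F_{M+2}^{2^M}(x_0)\le F_{M+3}(x_0)\le F_{M+3}^2(\nu+M)\le F_{M+4}(\nu+M).$$

With a constant context set, a generation without a change is followed by no further changes. This gives the last statement. $\square$

## 4 Failing to Stabilize with a Growing Number of Contexts

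In this section and the next, $\Delta=2$. We identify a non-empty word $a_1a_2\cdots a_n$ with the tree $\langle\cdots\langle\langle a_1\rangle,a_2\rangle\cdots,a_n\rangle$, whose depth is $n$. Regular sets of words then become the languages of left-linear grammars.

Let $\Sigma$ be the disjoint union of a set $A$ of *letters* and a set $P$ of *labels*. A *labeling* $\lambda:A^+\to2^P$ defines the language $L_\lambda=\{wp: w\in A^+,\ p\in\lambda(w)\}$. A *test* is a word $up$ with $u\in A^*$ and $p\in P$, regarded as the context which appends $up$ to a word. In particular, every label is a test. Our context sets consist of $*$ and tests. Writing $C$ for $C_{L_\lambda}$, we have $C(w)=\{up\in\mathcal C:p\in\lambda(wu)\}$ for $w\in A^+$. We call $\lambda$ *grounded* if $C(w)\neq\emptyset$ for every $w\in A^+$ which is a prefix of a word of $L_\lambda$.

Let $f$ be the restriction of $\mathrm{ctx}$ to $A^+$. For $u,w\in A^+$ write $u\preceq w$ if $|u|\le|w|$ and $f(u)\subseteq f(w)$.

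**Lemma 3.** *Let $\lambda$ be grounded. Then $L_\lambda^{\mathcal C}=L_{\lambda'}$, where for $a\in A$ and $w\in A^+$*

$$f(a)=C(a),\qquad f(wa)=\bigcup_{u\preceq w}C(ua),\qquad\lambda'(w)=\bigcup_{u\preceq w}\lambda(u).\tag{3}$$

*Moreover, $\lambda'$ is grounded and $\lambda'(w)\cap\mathcal C=f(w)\cap P$.*

*Proof.* A tree $S$ contributes to (1) only if it is a prefix of a word of $L_\lambda$. If $S\in A^+$ then $C(S)$ consists of tests, and otherwise $C(S)=\{*\}$. If $S=\langle u,a\rangle$, then $\mathrm{ctx}(u)$ contains a test, by groundedness and Lemma 1. It follows by induction on depth that $\mathrm{ctx}(T)$ contains a test only if $T\in A^+$, and contains $*$ only if $T\in A^+P$. For these trees (1) reads as (3).

The same argument shows that every non-empty proper prefix $w$ of a word of $L_{\lambda'}$ has $f(w)\ne\emptyset$. By Lemma 1, $f(w)\subseteq C_{L_{\lambda'}}(w)$. So $\lambda'$ is grounded and $f(w)\cap P\subseteq\lambda'(w)\cap\mathcal C$. Conversely, if $u\preceq w$ then $\lambda(u)\cap\mathcal C\subseteq f(u)\subseteq f(w)$. $\square$

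The equations (3) determine $f$ by recursion on length. To compute $f$ it is therefore enough to propose a function and check them.

**Theorem 3.** *There is a context free language $L$ over nine terminals with the following property. For every sequence of integers $k_n\ge7$ which tends to infinity, there are context sets with $|\mathcal C_n|\le k_n$ for which the generations of $L$ do not stabilize.*

*Proof.* Let $A=\{\#,1,\alpha_0,\alpha_1\}$ and $P=\{\kappa,s_0,s_1,g_0,g_1\}$. The subscripts of $\alpha$, $s$ and $g$ are read modulo 2. Write $w_i=\#1^i$. For $r\ge2$ define

$$\lambda_r(\alpha_e)=\{\kappa,s_e,g_e\},\qquad\lambda_r(\alpha_e1)=\{s_{e+1}\},\qquad
\lambda_r(w_i)=\begin{cases}\{\kappa,s_i,g_i\}&i<r,\\ \{\kappa,s_r\}&i=r,\\ \{\kappa\}&i>r.\end{cases}$$

All other words have no labels. The languages $K_r=L_{\lambda_r}$ are context free and distinct. Let

$$\mathcal D_r=\{*,\kappa,s_0,s_1\}\cup\{1^jg_{r-1}:0\le j<r\},\qquad\mathcal D_r^+=\mathcal D_r\cup\{g_r\}.$$

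These sets have at most $r+5$ elements, and $\lambda_r$ is grounded for both. We claim that

$$K_r^{\mathcal D_r^+}=K_r\qquad\text{and}\qquad K_r^{\mathcal D_r}=K_{r+1}.$$

We propose $f=C$, except that for $\mathcal D_r$ we put $f(w_{r+1})=\{\kappa,s_{r+1}\}$. To check (3), we go through the pairs $u\preceq w$ with $u\ne w$. Words $u$ without labels contribute nothing.

1. Let $u=w_i$ with $i<r$. Then $f(u)$ contains $\kappa$ and $1^{r-1-i}g_{r-1}$. No other word of length at least $|u|$ has both (for $\alpha_e$ we use $r\ge2$). So there is no such pair.
2. Let $u=w_i$ with $i\ge r$. Then $w=w_j$ for some $j>i$, and $u\neq w_r$ because no later $w_j$ has $s_r$. The pair contributes only $\kappa$, which is already present.
3. Let $u=\alpha_e1$. The pair contributes to $\lambda'(w)$ only a label which is in $f(w)$. This label is new only for $\mathcal D_r$ and $w=w_{r+1}$, where it is $s_{r+1}$.
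4. Let $u=\alpha_e$. Then $w=w_i$ with $i\equiv e$ and $i\le r+1$. For $i<r$ nothing new is contributed. The case $i=r+1$ does not occur, because $g_{r-1}\in f(u)\setminus f(w)$. The case $i=r$ occurs exactly when $g_r$ is not in the context set. It then adds $g_r$ to $\lambda'(w_r)$ and $s_{r+1}$ to $f(w_{r+1})$.

This proves the claim. Now start with $L=K_2$. When $L^{(n)}=K_r$, choose $\mathcal C_n=\mathcal D_r$ if $k_{n'}\ge r+6$ for all $n'>n$, and choose $\mathcal C_n=\mathcal D_r^+$ otherwise. By induction, $L^{(n)}=K_r$ implies $k_{n'}\ge r+5$ for all $n'\ge n$, so these choices are allowed. Since $k_n$ tends to infinity, every $K_r$ is reached. $\square$

Theorems 1 and 3 together give an exact criterion. Bounds $|\mathcal C_n|\le k_n$, where $k_n\ge7$, guarantee stabilization for all languages if and only if $k_n$ does not tend to infinity.

## 5 Slow Stabilization with a Fixed Context Set

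We now construct labelings which mark one path in a binary tree of words. The path encodes a stack of counters, and each generation moves the marks to the path which encodes the next stack. The length of the old path is passed to the new one through the condition $|u|\le|w|$ in (3). Abandoned paths cannot be erased, because labels are never lost. Instead they receive an additional label $\dagger$, which stops them from influencing the current path.

Fix $m\ge2$ and let $A=\{\#,0,1,\alpha,\beta,\gamma,\delta_1,\delta_2\}$. The *main* words are those in $\#\{0,1\}^*$. Their *rank* is defined by $r(\#)=0$, $r(w1)=r(w)$ and

$$r(w0)=\begin{cases}m&\text{if }r(w)<m\text{ and }w\text{ ends in }0,\\ r(w)+1&\text{otherwise.}\end{cases}$$

Appending 0 always increases the rank. The *type* of a main word of rank less than $m$ consists of its rank and of whether it ends in 0. The words of rank $m$ form one further type. Take a set $Z$ with $\binom{|Z|}{\lfloor|Z|/2\rfloor}\ge2m+1$, and give the types distinct subsets of $Z$ of size $\lfloor|Z|/2\rfloor$ as *codes*. Let $Z_m$ be the code of the words of rank $m$. The labels and the context set are

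$$P=Z\cup\{\kappa_0,\kappa_1,\kappa_2,s,\dagger,h_0,h_1,h_2,y,z\},$$

$$\mathcal C=\{*\}\cup(P\setminus\{y,z\})\cup\{0y,\,1y,\,10z,\,100z\}.$$

The set $B(w)$ of *base labels* of a main word $w$ always contains $\kappa_0$. It contains $\kappa_1$ if $r(w)\le m+1$. If $r(w)\le m$, it also contains $\kappa_2$ and the code of the type of $w$. If $B(u)\subseteq B(w)$ and $r(u)\le m$, then $u$ and $w$ have the same type. From this, and directly when $r(u)>m$, we get

$$B(u)\subseteq B(w)\ \Longrightarrow\ B(ua)\subseteq B(wa)\qquad(a\in\{0,1\}).\tag{4}$$

The words which are not main are labeled by the following list, in which $j\in\{1,2\}$. We call the listed words *auxiliary*. All remaining words have no labels.

| $w$ | $\lambda(w)$ | $C(w)$ |
|---|---|---|
| $\alpha$ | $\{s,\kappa_2\}$ | $\{s,\kappa_2\}$ |
| $\alpha1$, $\delta_j0$ | $\{s\}$ | $\{s\}$ |
| $\beta$ | $Z_m\cup\{s,z\}$ | $Z_m\cup\{s\}$ |
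| $\gamma$ | $\emptyset$ | $\{0y\}$ |
| $\gamma0$ | $\{s,\kappa_1,y\}$ | $\{s,\kappa_1\}$ |
| $\gamma1u$ with $u\in\{0,1\}^*$ | $\{\dagger\}$ | $\{\dagger\}$ |
| $\delta_j$ | $\emptyset$ | $\{10^jz\}$ |
| $\delta_j10^i$ with $0\le i<j$ | $\{h_{j-i}\}$ | $\{h_{j-i}\}$ |
| $\delta_j10^j$ | $\{h_0,z\}$ | $\{h_0\}$ |

A *path* is a main word $\pi$ of rank $m+2$ which ends in $00$. Write $\pi=\rho0$, so that $\rho$ is the only prefix of rank $m+1$. Every non-empty prefix $w$ other than $\rho$ and $\pi$ has rank at most $m$. We call it a *turn* if $w0$ is a prefix of $\pi$, and *straight* if $w1$ is. A main word is *passed* if it has a prefix $t1$ where $t$ is a turn. It is *idle* if it is neither passed nor a prefix of $\pi$. Main words which extend an idle word are idle.

A labeling $\lambda$ *fits* $\pi$ if it is grounded, agrees with the list on the words which are not main, and satisfies the following conditions.

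1. If $w$ is a prefix of $\pi$, then $\lambda(w)$ consists of $B(w)$ and $s$, together with $y$ if $r(w)\le m+1$ and with $z$ if $r(w)=m$.
2. If $w$ is idle, then $\lambda(w)=B(w)$.
3. If $w$ is passed, then $\lambda(w)\supseteq B(w)$.

Suppose that the shortest prefix of $\pi$ of rank $m$ has the form $b10^j$ with $j\in\{1,2\}$. Then $\pi=b\,1\,0^j\,1^x\,00$ for some $x\ge0$. The *successor* of $\pi$ is

$$\pi'=b\,0\,1^{x+j+1}\,0^e,$$

where $e$ is chosen to make the rank $m+2$. Since $r(b0)\le m$, we have $e\ge2$, so $\pi'$ is a path. Note that $|b01^{x+j+1}|=|\rho|$.

**Lemma 4.** *If $\lambda$ fits a path $\pi$ with successor $\pi'$, then the labeling $\lambda'$ of Lemma 3 fits $\pi'$, and $\lambda'\ne\lambda$.*

*Proof.* We begin with the words which are not main. Inspection of the list shows that if $u,w$ are auxiliary and $C(u)\subseteq C(w)$, then $\lambda(u)\subseteq\lambda(w)$ and $C(ua)\subseteq C(wa)$ for all $a\in A$. Every main word has the label $\kappa_0$, and no other word has it. Also, $C(ua)=\emptyset$ whenever $u\in A^+$ and $a\in A\setminus\{0,1\}$. Induction on length in (3) now gives $f=C$ and $\lambda'=\lambda$ on the words which are not main.

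Consequently, the contributions of auxiliary words to $f(w0)$ and $f(w1)$, for a main word $w$, are the following.

- (R1) If $s,\kappa_2\in f(w)$, then $s\in f(w1)$.
- (R2) If $0y\in f(w)$, then $s,\kappa_1\in f(w0)$ and $\dagger\in f(w1)$.
- (R3) If $\dagger\in f(w)$ and $|w|\ge2$, then $\dagger\in f(w0)$ and $\dagger\in f(w1)$.
- (R4) If $10^iz\in f(w)$ with $i\in\{1,2\}$, then $s\in f(w0)$ and $h_i\in f(w1)$.
- (R5) If $h_i\in f(w)$ with $i\in\{1,2\}$ and $|w|\ge2$, then $h_{i-1}\in f(w0)$.

Next we record $C$ on the main words which are not passed. Put $J=\{1y,10z,100z\}$.

- If $w$ is idle, then $C(w)=B(w)$.
- If $w$ is $\rho$ or $\pi$, then $C(w)=B(w)\cup\{s\}$.
- If $w$ is a turn, then $C(w)$ is the union of $B(w)\cup\{s,0y\}$ and a subset of $J$.
- If $w$ is straight, then $C(w)=B(w)\cup\{s,1y\}$, except that $C(b)$ also contains $10^jz$.

For the last item, observe that $w10^i$ is not passed when $w$ is straight. For $i\ge1$ it therefore has the label $z$ only if it is the shortest prefix of $\pi$ of rank $m$.

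By (R2) and (R3), $\dagger\in f(w)$ for every passed word $w$. For the other main words we prove two claims by simultaneous induction on length.

(a) If $w$ is a prefix of $\pi$, then $f(w)\setminus C(w)$ can contain only elements of $J$, when $w$ is a turn, and $h_{j-i}$, when $w=b10^i$ with $0\le i\le j$.

(b) If $wa$ is idle, then $f(wa)$ is $B(wa)$ or $B(wa)\cup\{s\}$. It contains $s$ in exactly these cases:

- $wa=b0$;
- $w$ is idle, $s\in f(w)$, $a=1$ and $r(w)\le m$;
- $w$ is idle, $s\in f(w)$, $a=0$, $r(w)\le m+1$ and $|w|\ge|\rho|$.

The claims hold for length 1, since $f(\#)=C(\#)$. Let $wa$ be a main word which is not passed, and assume the claims up to length $|w|$. Then $w$ is not passed and $\dagger\notin f(w)$, so no passed word $u$ satisfies $u\preceq w$. Any other main word $u\preceq w$ satisfies $B(u)\subseteq B(w)$. If $ua$ is idle, then by (4) $u$ contributes only elements of $B(wa)$. It remains to consider $u=\rho$ with $a=0$, the turns and straight words $u$, and the auxiliary words $u$.

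Suppose first that $w$ is idle. Then $f(w)\subseteq B(w)\cup\{s\}$. No turn or straight word $u$ satisfies $u\preceq w$, since $f(u)$ contains $0y$ or $1y$. Among (R1)–(R5) only (R1) can apply, and it gives the second case of (b). Finally, $\rho\preceq w$ holds exactly when $|w|\ge|\rho|$ and $s,\kappa_1\in f(w)$. It contributes $C(\pi)=\{\kappa_0,s\}$ to $f(w0)$, which gives the third case of (b).

Now suppose that $w$ is a prefix of $\pi$. The word $u=w$ contributes $C(wa)$, and $\rho\preceq w$ holds only for $w=\rho$. Let $u\ne w$ be a turn or a straight word with $u\preceq w$. Then $u$ and $w$ have the same rank, so $w=u1^p$ with $p\ge1$, and $u$ is straight. As $u0$ is idle, only $a=1$ needs attention. Since $w1$ is not passed, $w$ is straight, and hence so is $u1$. If $w1$ is a turn, then $C(u1)\setminus C(w1)\subseteq J$, as (a) allows. If $w1$ is straight, then $u1\ne b$, because $b1$ is a turn. In that case $C(u1)\subseteq C(w1)$.

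Still with $w$ a prefix of $\pi$, we check the auxiliary contributions to children of $w$ which are not passed. Rule (R1) matters only when $w$ is straight, and then it adds nothing new. Rule (R2) applies only at turns and adds nothing new to $w0$. Rule (R3) does not apply. Rule (R4) can apply at turns, where it adds nothing new to $w0$. Otherwise it applies exactly at $b$, where it gives $s$ to $b0$ and $h_j$ to $b1$. Rule (R5) can apply only at $b10^i$ with $i<j$, where it gives $h_{j-i-1}$ to $b10^{i+1}$. This completes the proof of (a) and (b).

Claim (b) describes how $s$ spreads among the idle words. It starts at $b0$, follows the letter 1 until the length is $|\rho|$, and then follows the letter 0 until the rank is $m+2$. These words are the prefixes of $\pi'$ from $b0$ onwards. Every other idle word which receives $s$ extends $t1$ for a turn $t$ of $\pi'$, and so is passed with respect to $\pi'$.

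Let $w$ be a main word which is not passed with respect to $\pi'$. The word $b$ and the turns of $\pi$ before $b$ are turns of $\pi'$. Hence $w$ is a prefix of $b$ or is idle with respect to $\pi$. By what we have shown, $f(w)\cap P$ is $B(w)\cup\{s\}$ if $w$ is a prefix of $\pi'$, and is $B(w)$ otherwise. By Lemma 3, $\lambda'(w)$ is as required, except possibly for $y$ and $z$.

To deal with these two labels, let $u\preceq w$. Then $f(u)$ contains neither $\dagger$ nor $h_0$. So $y\in\lambda(u)$ implies $s,\kappa_1\in f(u)$, and $z\in\lambda(u)$ implies $Z_m\cup\{s\}\subseteq f(u)$. Thus $w$ receives $y$ only if it is a prefix of $\pi'$ of rank at most $m+1$, and receives $z$ only if it is a prefix of $\pi'$ of rank $m$. Conversely, such prefixes receive $y$ from $\gamma0$ and $z$ from $\beta$. The one exception is $\#$, which is shorter than $\gamma0$ but has $y$ already.

Finally, $\lambda'$ is grounded by Lemma 3, and $\lambda'(w)\supseteq\lambda(w)\supseteq B(w)$ for all main words. So $\lambda'$ fits $\pi'$. It differs from $\lambda$ because $s\in\lambda'(b0)\setminus\lambda(b0)$. $\square$

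It remains to count how often the successor can be taken.

**Lemma 5.** *Let $m=2q+3$ with $q\ge1$, and let $x\ge2$. Starting from the path $\#1100\,1^x00$, the successor can be taken at least $F_q(x)$ times.*

*Proof.* For $1\le i\le m$, positive integers $p_1,\dots,p_i$ and $n\ge0$, write

$$[p_1,\dots,p_i;n]=\#\,1^{p_1}0\cdots1^{p_{i-1}}0\,1^{p_i}0^j\,1^n\,00,$$

where $j=1$ if $i=m$ and $j=2$ otherwise. This is a path, and we call $n$ its *register*. By the definitions of rank and successor, its successor is

$$\begin{array}{ll}
[p_1,\dots,p_m-1;\,n+2]&\text{if }p_i\ge2\text{ and }i=m,\\
{}[p_1,\dots,p_i-1,\,n+3;\,0]&\text{if }p_i\ge2\text{ and }i<m,\\
{}[p_1,\dots,p_{i-1};\,n+j+1]&\text{if }p_i=1\text{ and }i\ge2.
\end{array}$$

Define $H_1(n)=n+2$ and $H_{l+1}(n)=H_l^{n+2}(0)$. Each $H_l$ is increasing and satisfies $H_l(n)\ge n+2$.

We claim that if $p_i\ge2$, then $[p_1,\dots,p_i;n]$ leads to a path $[p_1,\dots,p_i-1;n']$ with $n'\ge H_{m-i+1}(n)$. For $i=m$ this takes one step. For $i<m$ we use downward induction on $i$. The first step appends the counter $n+3$ and clears the register. Applying the claim for $i+1$ a total of $n+2$ times brings this counter down to 1 and the register up to at least $H_{m-i}^{n+2}(0)$. One more step removes the counter and increases the register. This proves the claim.

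Next,

$$H_{l+2}(n)\ge H_{l+1}(2n+2)=H_l^{2n+4}(0)\ge H_l^{n+1}(n),$$

so $H_{2l+1}\ge F_l$ by induction on $l$. The given path is $[2;x]$. It therefore leads to a path whose register is at least

$$H_m(x)\ge F_{q+1}(x)\ge F_q^3(x)\ge4F_q(x).$$

The first step clears the register, and no step raises it by more than 3. Hence at least $F_q(x)$ steps are taken. $\square$

**Theorem 4.** *Let $k\ge19$ and*

$$q=\left\lfloor\frac14\left(\binom{k-13}{\lfloor(k-13)/2\rfloor}-7\right)\right\rfloor=\Theta\big(2^k/\sqrt k\big).$$

*There is a set $\mathcal C$ of $k$ contexts over $k+5$ terminals with the following property. For every $x\ge2$ there is a language $L$, generated by a left-linear grammar and of index at most $x+4q+33$, such that if every generation uses $\mathcal C$ then*

$$L^{(0)}\subsetneq L^{(1)}\subsetneq\dots\subsetneq L^{(F_q(x))}.$$

*Proof.* Take $m=2q+3$ and $|Z|=k-13$. There are enough codes, $|\mathcal C|=k$ and $|\Sigma|=k+5$. Let $\lambda$ be the labeling which fits $\#1100\,1^x00$ and equals $B(w)$ on every passed word $w$. It is grounded, because $C(w)\neq\emptyset$ for all main and auxiliary words. Let $L=L_\lambda$. Lemmas 3, 4 and 5 give the strict inclusions.

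To bound the index, note that the path has $x+7$ non-empty prefixes. The other main words fall into at most $2m+3$ classes, according to their base labels. The auxiliary words fall into at most 15 classes. The words of $L$ form one class, and so do the trees which occur in no tree of $L$. The total is at most $x+2m+27=x+4q+33$. $\square$

For $\Delta=2$ and $|\Sigma|=k+5$ we have $M=O(k4^k)$. For $\nu\ge4q+35$, the largest number of changes with $k$ contexts and an initial language of index at most $\nu$ thus lies between

$$F_q(\nu-4q-33)\qquad\text{and}\qquad F_{M+4}(\nu+M),$$

and both subscripts are $2^{\Theta(k)}$. Taking $x=q$ shows that no primitive recursive function of $k$ and $\nu$ bounds it. Since the context set in Theorem 4 is constant, this lower bound also applies under the hypothesis of Seginer's theorem.

## 6 Choosing the Context Set

As in [15], suppose that a learner exposed to $K$ chooses a random context set $X(K)$. More precisely, given the earlier choices, $\mathcal C_n$ has the distribution of $X(L^{(n)})$. Seginer obtains the following conclusion when all the $X(K)$ lie, with probability 1, in one finite set.

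**Corollary 1.** *Suppose there are $k$ and $\varepsilon>0$ such that $\Pr(|X(K)|\le k)\ge\varepsilon$ for every context free $K$. Then, with probability 1, the generations of any context free language stabilize to a language $K$ which is learnable with every context set to which $X(K)$ gives positive probability.*

*Proof.* The probability that $t$ given consecutive generations all use more than $k$ contexts is at most $(1-\varepsilon)^t$. So Theorem 1 applies with probability 1, and the limit is context free by Lemma 2. Fix $N$, $K$ and $\mathcal C$ with $K^{\mathcal C}\ne K$ and $\Pr(X(K)=\mathcal C)=p>0$. The probability that $L^{(n)}=K$ for all $n\ge N$ is at most $(1-p)^t$ for every $t$, and so is 0. There are only countably many such triples. $\square$

In particular, the corollary applies to the learner of [15, section 5] which takes the $k$ most frequent contexts (including $*$) in an initial segment of the sample. No assumption on the size of the frequent contexts is needed.

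The slow stabilization in Theorem 4 is a property of the algorithm, and is not forced by the class of languages it learns. Let $\mathcal L_k$ be the class of the languages $L(v)$ of section 3. By Lemma 2 it contains every language which is learnable with some set of at most $k$ contexts. The next proof is an instance of a known principle, by which a well-quasi-order yields finite elasticity and hence learnability (see [16], [1]). Convergence to a minimal hypothesis containing the target was studied in [12] and [9]. Kuriyama [10] likewise replaces a parameter by a bound on its size, in a setting where there are finitely many parameters of each size.

**Theorem 5.** *There is a learning algorithm which is given only $k$, $\Sigma$ and $\Delta$ and which, on every enumeration of a non-empty language $L$, converges to a table for a minimal member of $\mathcal L_k$ containing $L$. The table does not depend on the enumeration. In particular, the algorithm identifies every non-empty language of $\mathcal L_k$, and repeated learning with it stabilizes after one generation.*

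*Proof.* For a set $D$ of trees let $V(D)=\{v:D\subseteq L(v)\}$. This set contains the zero table, and it is closed downwards by (2). Let $D_n$ be the set of the first $n$ examples. The sets $V(D_n)$ decrease. If they decreased infinitely often, we could choose a table lost at each decrease. This would give an infinite sequence with no $i<j$ such that $v_i\le v_j$, contrary to Dickson's lemma. Hence $V(D_n)=V(L)$ for all large $n$.

Let $d$ be the largest depth in $D_n$. Raising all entries greater than $d$ to $\infty$ keeps a table in $V(D_n)$. So every member of $V(D_n)$ lies below a maximal member, and the maximal members have entries in $\{0,\dots,d,\infty\}$. They can be found by exhaustive search. Their languages are recognized by finite tree automata, as in the proof of Lemma 2, so inclusion between them is decidable. The algorithm outputs the lexicographically first maximal table whose language is minimal among these languages.

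The output depends only on $V(D_n)$, and so it converges. By (2), every member of $\mathcal L_k$ containing $L$ contains the language of a maximal table of $V(L)$. The limit is therefore minimal, and it is $L$ itself when $L\in\mathcal L_k$. $\square$

## 7 Conclusion

To make repeated learning stabilize, it is enough to limit the number of contexts, and it is enough to do so in infinitely many generations. The generations need not share any context other than $*$. Once the number of contexts may tend to infinity, the guarantee is lost. Even where the guarantee holds, stabilization can take an Ackermannian number of generations, so an argument that learnable languages are reached quickly needs further assumptions on the languages or on the context sets.

Two questions remain open. For binary trees our bounds place the level in the fast growing hierarchy between $\Omega(2^k/\sqrt k)$ and $O(k4^k)$, and the lower bound does not make use of branching. Also, the learner of Theorem 5 relies on exhaustive search, and we do not know whether stabilization in one generation can be achieved with update time polynomial in both $k$ and the size of the sample.

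## References

1. Y. Akama, Set Systems: Order Types, Continuous Nondeterministic Deformations, and Quasi-Orders. arXiv:1106.5294, 2011.
2. B. Chazelle and C. Wang, Self-Sustaining Iterated Learning. arXiv:1609.03960, 2016.
3. A. Clark, R. Eyraud and A. Habrard, Using Contextual Representations to Efficiently Learn Context-Free Languages. *J. Mach. Learn. Res.* 11, pp. 2707-2744, 2010.
4. L. E. Dickson, Finiteness of the Odd Perfect and Primitive Abundant Numbers with n Distinct Prime Factors. *Amer. J. Math.* 35, pp. 413-422, 1913.
5. H. Fernau, Learning Tree Languages from Text. *RAIRO Theor. Inform. Appl.* 41, pp. 351-374, 2007.
6. D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen, Ackermannian and Primitive-Recursive Bounds with Dickson's Lemma. In *Proceedings of LICS 2011*, pp. 269-278.
7. E. M. Gold, Language Identification in the Limit. *Inform. and Control* 10, pp. 447-474, 1967.
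8. T. L. Griffiths and M. L. Kalish, Language Evolution by Iterated Learning with Bayesian Agents. *Cognitive Science* 31, pp. 441-480, 2007.
9. S. Kobayashi and T. Yokomori, On Approximately Identifying Concept Classes in the Limit. In *Proceedings of ALT 1995*.
10. T. Kuriyama, The Value of Finite Observation in Positive-Data Learning of Multiple Context-Free Languages. arXiv:2605.11644, 2026.
11. K. McAloon, Petri Nets and Large Finite Sets. *Theo. Comp. Sci.* 32, pp. 173-183, 1984.
12. Y. Mukouchi, Inductive Inference of an Approximate Concept from Positive Data. In *Proceedings of ALT 1994*.
13. Y. Sakakibara, Learning Context-Free Grammars from Structural Data in Polynomial Time. *Theo. Comp. Sci.* 76, pp. 223-242, 1990.
14. Y. Sakakibara, Efficient Learning of Context-Free Grammars from Positive Structural Examples. *Inform. Comput.* 97, pp. 23-60, 1992.
15. Y. Seginer, Learning Context Free Grammars in the Limit Aided by the Sample Distribution. In *ECML 2003 Workshop on Learning Context-Free Grammars*, pp. 77-88.
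16. K. Wright, Identification of Unions of Languages Drawn from an Identifiable Class. In *Proceedings of COLT 1989*, pp. 328-333.
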